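# The Approximability of Min-Sum Set Cover with Monotone Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract**

In generalized min-sum set cover, we order the elements of a universe, and each set waits until a prescribed number of its elements have appeared. Bansal, Gupta and Krishnaswamy (SODA 2010) approximated the total waiting time within a constant factor by rounding a linear program. We ask which other covering requirements allow a constant factor.

Let $\mathcal F$ be any family of monotone Boolean requirements, and let $\gamma$ be the integrality gap of their LP, extended to $\mathcal F$. We show that the weighted min-sum problem for $\mathcal F$ is NP-hard to approximate within $\Omega(\sqrt\gamma)$. We also give a randomized $O(\gamma)$-approximation, provided a cheapest way to meet a single requirement can be found in polynomial time. For such families, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a constant factor is therefore achievable exactly when this one LP has bounded gap.

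Both bounds are attained. In particular, semidefinite programming can beat the LP quadratically. For every finite $\mathcal F$, we determine the best polynomial-time ratio up to an absolute constant, under the same complexity assumption.

## 1 Introduction

In *min-sum set cover* we order a universe $U$ of $n$ elements, and each set in a given collection pays the position of its first element. In the generalized problem (GenMSSC) of Azar, Gamzu and Yin [AGY09], a set $S$ pays the position of its $K(S)$-th element. Bansal, Gupta and Krishnaswamy [BGK10] gave a constant factor approximation for GenMSSC. Two neighboring problems appear much harder: covering all the sets with few elements contains set cover, and covering many sets with a given number of elements contains Dense-$k$-Subgraph.

Counting is only one way to say when a set is covered. A user may instead want one of several bundles, a connected network, or a matching. We study all such problems together.

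A *requirement* is a nonconstant monotone function $f:\{0,1\}^k\to\{0,1\}$. For a family $\mathcal F$ of requirements, an instance of $\mathrm{MinSum}(\mathcal F)$ consists of a universe $U$ and a collection of *demands*. A demand $S$ is a tuple of distinct elements, with a requirement $f_S\in\mathcal F$ and a weight $w_S\ge0$. A set $O\subseteq U$ *covers* $S$ if $f_S$ equals 1 on the indicator vector of $O\cap S$. Given an ordering of $U$, the cover time $\mathrm{Cov}(S)$ is the length of the shortest prefix that covers $S$. The goal is to minimize $\sum_S w_S\mathrm{Cov}(S)$. GenMSSC is the case of threshold functions.

The LP of [BGK10] extends to every $\mathcal F$ (see Section 3). Let $\gamma(\mathcal F)\in[1,\infty]$ be its integrality gap. Call $\mathcal F$ *tractable* if, given the description of $f\in\mathcal F$ and nonnegative costs on its variables, a cheapest satisfying input can be found in polynomial time. All finite families are tractable, as are thresholds, read-once formulas, connectivity and perfect matching.

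Throughout, the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. They depend neither on $\mathcal F$ nor on the arities of its members.

**THEOREM 1.1.** *There is an absolute constant $c>0$ such that the following hold for every family $\mathcal F$, finite or infinite.*

1. *It is NP-hard to approximate $\mathrm{MinSum}(\mathcal F)$ within any factor $1\le\alpha<c\sqrt{\gamma(\mathcal F)}$.*
2. *If $\mathcal F$ is tractable, there is a randomized polynomial-time $O(\gamma(\mathcal F))$-approximation.*

*Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a tractable family admits a constant factor approximation if and only if $\gamma(\mathcal F)<\infty$.*

For finite families we close the gap between the two bounds, using a parameter $\sigma(\mathcal F)$ defined in Section 4.

**THEOREM 1.2.** *For every fixed finite $\mathcal F$, the problem $\mathrm{MinSum}(\mathcal F)$ has a randomized polynomial-time $O(\sigma(\mathcal F))$-approximation, and it is NP-hard to approximate within any factor $1\le \alpha<\sigma(\mathcal F)/240$. Moreover,*
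$$\Omega\big(\sqrt{\gamma(\mathcal F)}\big)\le\sigma(\mathcal F)\le O(\gamma(\mathcal F)).$$

The square root cannot be removed.

**THEOREM 1.3.** *There are one-member families with arbitrarily large $\gamma$ that admit a randomized $O(\sqrt\gamma)$-approximation. There are also one-member families with arbitrarily large $\gamma$ that are NP-hard to approximate within $\Omega(\gamma)$.*

Our approach describes rounding procedures by *schemes*, which combine many solutions into one. A good scheme without influential inputs rounds a semidefinite program, and the absence of such a scheme yields a hardness reduction. The main step, Theorem 5.1, turns any such scheme into an LP rounding and only squares its loss.

**1.1 Related Work.** The best possible ratio for min-sum set cover is 4, unless P = NP [FLT04]. For GenMSSC, the factor 485 of [BGK10] was improved in [SW11, ISZ14, BBFT21, BZ26], and Sheng, Xu and Zhang [SXZ26] have now reached 4. Beyond thresholds, there are results for particular classes of requirements. These include tight logarithmic bounds for submodular ranking [AG11] and algorithms for AND/OR precedence constraints [HS24]. The greedy framework of [HHL22] applies whenever an associated maximum density problem can be approximated. We know of no earlier classification of all families.

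**Classification theorems:** The closest work concerns constraint satisfaction under the Unique Games Conjecture. Raghavendra [Rag08] proved that an SDP is optimal for every maximum constraint satisfaction problem. Kumar, Manokaran, Tulsiani and Vishnoi [KMTV11] proved that an LP is optimal for monotone covering problems in which every constraint must be met. Theorem 1.3 shows that the latter conclusion fails for the min-sum objective, even up to constant factors. Theorem 1.1 says how much of it survives.

Our schemes are a variant of the approximate polymorphisms of Brown-Cohen and Raghavendra [BR15], and the passage from schemes to SDP rounding and hardness follows [Rag08, BR15]. The idea that iterating an operation destroys correlations also appears in [BR15], for long iterations. We can afford only two iterations. We treat what remains by fixing an independent sample and rounding the leftover again, an idea from work on sunflowers and thresholds [ALWZ21, FKNP21].

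Our reduction starts from the 2-to-1 Games Theorem. A proof of the Unique Games Conjecture has recently been announced [OAI26], but we do not need it.

## 2 GenMSSC and General Requirements

The analysis in [BGK10] rests on a property of thresholds. If some random set meets a threshold with probability $1/2$, then picking elements independently, with constant multiples of its marginals, meets it with constant probability.

This fails for a user who wants both elements of any one of $k$ disjoint pairs. A random pair has marginals $1/k$, whereas independent picking needs marginals of order $1/\sqrt k$. The LP forgets the correlation within a pair, and an SDP remembers it. So a family with unbounded LP gap might still have a constant factor approximation. Our main task is to rule this out.

The idea is as follows. Suppose a scheme preserves coverage and multiplies marginals by at most $K$. One application leaves only weak correlations. After a second, the output is dominated by an independent sample with $O(K^2)$ times the original marginals, together with a correlated leftover whose marginals are $O(1/K)$ times the original ones. We round the leftover with the best LP rounding, whose loss we call $\kappa$. This gives $\kappa\le O(K^2+\kappa/K)$, and so $\kappa=O(K^2)$.

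**Notation.** Logarithms are to base 2, and sets are identified with their indicator vectors. For $y\in[0,1]^k$, let $B(y)$ be a vector of independent bits with means $y_i$. A function on $\{0,1\}^k$ is identified with its multilinear extension $f(y)=\mathbb E f(B(y))$. For a requirement, this extension is monotone and 1-Lipschitz, where Lipschitz constants refer to the $\ell_1$ norm. We write $\mu(f)=\Pr_{X\sim\mu}[f(X)=1]$, and $\mathrm{clip}(y)$ for the point of $[0,1]$ nearest to $y$. The marginals of $\mu$ can always be raised without lowering $\mu(f)$, by adding ones independently.

## 3 The Relaxations

Let $x_{et}$ indicate that $e$ is placed at time $t$, and let $y_{St}$ indicate that $S$ is covered before time $t$. The LP is
$$
\begin{aligned}
\text{minimize}\quad&\sum_{t\in[n]}\sum_S w_S(1-y_{St})\\
\text{subject to}\quad&\textstyle\sum_e x_{et}=1\ \ \forall t,\qquad \sum_t x_{et}=1\ \ \forall e,\qquad x_{et},y_{St}\in[0,1],\\
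&\textstyle\big(\sum_{t'<t}x_{et'}\big)_{e\in S}\in y_{St}\cdot\mathrm{conv}(f_S^{-1}(1))+\mathbb R_+^S\quad\forall S,t. \qquad(3.1)
\end{aligned}
$$
For a threshold, (3.1) is equivalent to the knapsack cover inequalities used in [BGK10]. In general, it says that the left side is the vector of marginals of a distribution $\mu$ with $\mu(f_S)\ge y_{St}$. Let LPOpt be the LP value and Opt the cost of a best ordering. Then $\gamma(\mathcal F)$ is the supremum of $\mathrm{Opt}/\mathrm{LPOpt}$ over all instances.

We will work with one prefix length $t$ at a time. A solution of $\mathrm{LP}(t)$ consists of $x\in[0,1]^U$ with $\sum_e x_e\le t$ and numbers $y_S\in[0,1]$. Each demand must have a distribution $\mu_S$ on $\{0,1\}^S$ with marginals $x_e$ and $\mu_S(f_S)\ge y_S$. We minimize $\sum_S w_S(1-y_S)$.

The program $\mathrm{SDP}(t)$ also asks for a positive semidefinite $U\times U$ matrix $C$, with $C_{ee}=x_e(1-x_e)$, whose restriction to each $S$ is the covariance matrix of $\mu_S$. By the Schur complement, this is a semidefinite program in $x$, $y$, the $\mu_S$ and $C+xx^{\mathsf T}$.

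Let $u(t)$ be the optimum of either program. It is nonincreasing, with $u(0)=\sum_S w_S$ and $u(n)=0$. Taking prefixes of a fractional or integral ordering gives the following.

**FACT 3.1.** *The sum $\sum_{t\ge0}u(t)$ is at most* LPOpt *for $\mathrm{LP}(t)$, and at most* Opt *for $\mathrm{SDP}(t)$.*

**3.1 Solving the Relaxations.** For a tractable family we can optimize over $\mathrm{conv}(f^{-1}(1))+\mathbb R^k_+$. We can therefore separate over it and solve $\mathrm{LP}(t)$ by the ellipsoid method [GLS88]. We can also evaluate $f$, by using costs in $\{0,1\}$. For a fixed finite family, $\mathrm{SDP}(t)$ has polynomial size. As usual, we ignore inverse-polynomial errors in solving it and in sampling Gaussians.

## 4 The Rounding Algorithm

Call a demand *good* in a solution if $y_S\ge3/4$. A *rounding with loss $K\ge1$* turns any solution into a random set $O$ such that $\Pr[e\in O]\le Kx_e$ for all $e$, and $O$ covers each good demand with probability at least $1/4$.

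As in [BGK10], we work in stages $i=0,\dots,\lceil\log n\rceil$. In stage $i$ we solve the relaxation with $t=2^i$, and let $O_i$ be the union of five independent roundings. In the last stage we take $x\equiv1$, $y\equiv1$ and $O_i=U$. We output $O_0,O_1,\dots$ in turn, skipping repeated elements.

**LEMMA 4.1.** *With a rounding of loss $K$, the expected cost is at most $240K\sum_{t\ge0}u(t)$.*

*Proof.* We have $\mathbb E|O_i|\le5K2^i$, and $O_i$ misses a good demand with probability at most $(3/4)^5<1/4$. Let $i_S$ be the first stage from which $S$ is always good. The stages are independent, so
$$\mathbb E\,\mathrm{Cov}(S)\le\sum_{i\le i_S}5K2^i+\sum_{i>i_S}5K2^i\,4^{-(i-i_S)}\le15K\,2^{i_S}.$$
Either $i_S=0$, or $S$ is not good in stage $i_S-1$. The demands that are not good in stage $i$ have weight at most $4u(2^i)$. Hence
$$\sum_S w_S2^{i_S}\le u(0)+8\sum_i2^iu(2^i)\le16\sum_{t\ge0}u(t).\qquad\blacksquare$$

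**4.1 Schemes.** Fix a finite family $\mathcal F$ with maximum arity $r$. Let $J=\lceil\log4r\rceil$ and $P=\{2^{-1},\dots,2^{-J}\}$. The numbers in $P\cup\{0,1\}$ are called *levels*. Let $\mathrm{up}(y)$ be the smallest level that is at least $\min(y,1)$. Thus $\mathrm{up}(y)\le2y$ for $y\ge2^{-J}$.

A *test* is a pair $(f,\mu)$, where $f\in\mathcal F$ and $\mu$ is a distribution with $\mu(f)\ge1/2$ whose marginals $p_1,\dots,p_k$ are levels.

An *operation* $\varphi$ of arity $R$ has one function $\varphi_p:\{0,1\}^R\to[0,1]$ for each level $p$, with $\varphi_0\equiv0$ and $\varphi_1\equiv1$. Its mean at level $p$ is $m_p(\varphi)=\varphi_p(p,\dots,p)$. Its *value* on a test is
$$\mathbb E\,f\big(\varphi_{p_1}(X_1),\dots,\varphi_{p_k}(X_k)\big),$$
where $X_1,\dots,X_k$ are the rows of a matrix whose $R$ columns are independent samples from $\mu$.

A *$K$-scheme* is a distribution on operations of a common arity such that $\mathbb E\,m_p(\varphi)\le Kp$ for all $p\in P$, and the expected value on every test is at least $3/4$.

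For $p\in P$, expand
$$\varphi_p(y)=\sum_{T\subseteq[R]}\hat\varphi_p(T)\prod_{l\in T}\frac{y_l-p}{\sqrt{p(1-p)}}.\tag{4.1}$$
The degree-$d$ *influence* of $l$ is $\sum_{T\ni l,\,|T|\le d}\hat\varphi_p(T)^2$. The squared coefficients sum to at most 1, so these influences sum to at most $d$. An operation is *$(d,\tau)$-quasirandom* if all degree-$d$ influences are at most $\tau$ for all $p\in P$. It is *flat* if every $\varphi_p$ is a constant, which we then denote by $g(p)$. Define
$$
\begin{aligned}
\kappa(\mathcal F)&=\inf\{K:\text{ there is a $K$-scheme of flat operations}\},\\
\sigma(\mathcal F)&=\inf\{K:\text{ for all $d,\tau>0$ there is a $K$-scheme of $(d,\tau)$-quasirandom operations}\}.
\end{aligned}
$$
We have $1\le\sigma\le\kappa\le2^J$. For the last inequality, take $g\equiv1$ on $P$. For the first, let $\mu$ be uniform on the zero vector and one minimal satisfying input. The value on this test is at most $m_{1/2}(\varphi)$.

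Our tests will mostly be mixtures of product distributions. Let $Y$ be a random vector in $[0,1]^k$ whose means $p_i$ are levels. Take independent copies $Y^1,\dots,Y^R$, and define the random vector $\varphi[Y]$ by
$$\varphi[Y]_i=\varphi_{p_i}(Y_i^1,\dots,Y_i^R).$$
Given these copies, the matrix with columns $B(Y^l)$ has independent entries. Multilinearity then gives the following.

**OBSERVATION 4.1.** *If $\mathbb Ef(Y)\ge1/2$, then $f$ and the law of $B(Y)$ form a test, on which $\varphi$ has value $\mathbb Ef(\varphi[Y])$.*

Any distribution can be smoothed into such a mixture. Let $\mathrm{lev}(x)=0$ if $x<2^{-J}$, and $\mathrm{lev}(x)=\mathrm{up}(16x)$ otherwise, so that $\mathrm{lev}(x)\le32x$. Let $\lambda(x)=(1-\mathrm{lev}(x))/(1-x)$ if $\mathrm{lev}(x)\in P$, and $\lambda(x)=0$ otherwise.

**LEMMA 4.2.** *Let $X\sim\mu$ have marginals $x_i$. Put $p_i=\mathrm{lev}(x_i)$ and $Y_i=p_i+\lambda(x_i)(X_i-x_i)$. Then $Y_i\in[0,1]$, $\mathbb EY_i=p_i$ and $\operatorname{Var}Y_i\le p_i(1-p_i)/16$. For $f\in\mathcal F$,*
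$$\mathbb Ef(Y)\ge\mu(f)-\sum_{i:\,x_i<2^{-J}}x_i\ge\mu(f)-\tfrac14 .$$

*Proof.* If $p_i\in\{0,1\}$, then $Y_i$ is constant. Otherwise $Y_i=1$ when $X_i=1$, and $Y_i=(p_i-x_i)/(1-x_i)$ when $X_i=0$. Its variance is $(1-p_i)^2x_i/(1-x_i)\le(1-p_i)x_i$, and $x_i\le p_i/16$. Finally, $Y\ge X$ unless $X_i=1$ for some $i$ with $x_i<2^{-J}$. ∎

**4.2 Rounding with a Scheme.** Given $d$, let $Q_p$ be the part of (4.1) with $|T|\le d$, and put $Q_0=0$ and $Q_1=1$.

> **Algorithm 1.** Rounding a solution $(x,C)$
>
> 1. Draw $\varphi$ from the scheme, and let $p_e=\mathrm{lev}(x_e)$.
> 2. Draw independent centered Gaussian vectors $\xi^1,\dots,\xi^R$ with covariance $C$. Let $G^l_e=p_e+\lambda(x_e)\xi_e^l$.
> 3. Put each $e$ in $O$ independently, with probability $\mathrm{clip}\big(Q_{p_e}(G_e^1,\dots,G_e^R)\big)$.

For a flat scheme, the probability in step 3 is $g(p_e)$, so only the LP is needed.

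## 5 The Analysis

We make no attempt to keep the absolute constants small.

**5.1 Rounding the LP.** Let $g$ be drawn from a flat $K$-scheme. Suppose that $\mu(f)\ge3/4$ and that the marginals of $\mu$ are at most $x_1,\dots,x_k\in[0,1]$. After raising the marginals to $x$, Lemma 4.2 and Observation 4.1 give
$$\mathbb E f\big(g(\mathrm{lev}(x_1)),\dots,g(\mathrm{lev}(x_k))\big)\ge\tfrac34,\qquad\mathbb E\,g(\mathrm{lev}(x_i))\le32Kx_i.\tag{5.1}$$
So Algorithm 1 has loss $32K$. It is not necessary to know the scheme in advance.

**LEMMA 5.1.** *For a tractable family, a randomized polynomial-time algorithm achieves expected cost $O(\kappa(\mathcal F'))\cdot\mathrm{LPOpt}$, where $\mathcal F'$ is the set of requirements in the instance.*

*Proof.* Define the levels using $\mathcal F'$, so that $r\le n$. In a flat $K$-scheme, replace $g(p)$, for $p\in P$, by
$$\mathrm{up}\big(\max\{p,\ \max_{p'\le p}g(p')\}\big).$$
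Values on tests do not decrease, and the mean is at most $2(p+2Kp)\le6Kp$. So we may restrict attention to nondecreasing maps from levels to levels. There are only $O(4^J)=O(r^2)$ of these.

For each such map and each good demand, estimate the probability of coverage within $1/10$ by sampling. Then solve a linear program for a distribution on the maps. It minimizes $\max_{p\in P}\mathbb E g(p)/p$, subject to every good demand having estimated coverage at least $1/2$. By (5.1), this yields a rounding of loss $O(\kappa(\mathcal F'))$, and Lemma 4.1 applies.

With polynomially many samples, all estimates in all stages are accurate except with probability $1/n$. The failure event adds at most $\sum_Sw_S\le\mathrm{LPOpt}$ to the expected cost. ∎

**5.2 Rounding the SDP.** We use two standard forms of hypercontractivity [O'D14, Chapters 9–11].

- **(H1)** Let $D$ be a multilinear polynomial of degree at most $d$ in independent centered variables whose third absolute moments are at most $b$. If its squared coefficients sum to $I$, then $\mathbb E|D|^3\le C(d,b)\,I^{3/2}$.
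- **(H2)** For $s\ge2$ and $0\le\beta\le1$, the Gaussian noise operator satisfies $\|\mathrm U_{\sqrt\beta}h\|_s\le\|h\|_{1+\beta(s-1)}$.

The next lemma is a version of the invariance principle [MOO10]. We include the usual proof, because we need bounds that do not depend on the smallest atom of $Y$. We define $Q[G]$ in the same way as $\varphi[Y]$.

**LEMMA 5.2.** *For every finite $\mathcal F$ and $\eta>0$ there are $d,\tau$ such that the following holds for all $(d,\tau)$-quasirandom $\varphi$. Let $Y\in[0,1]^k$, with $k\le r$, have means $p_i$ that are levels and variances at most $p_i(1-p_i)/4$. Let $G$ be Gaussian with the same mean and covariance. Then every 1-Lipschitz $\Psi:\mathbb R^k\to\mathbb R$ satisfies*
$$|\mathbb E\Psi(\varphi[Y])-\mathbb E\Psi(Q[G])|\le\eta.$$

*Proof.* Coordinates with $p_i\in\{0,1\}$ are constant and can be ignored. The variance bound gives $\|\varphi[Y]_i-Q[Y]_i\|_2\le2^{-d}$. Choose $d$ with $r2^{-d}\le\eta/4$. Convolving $\Psi$ with a narrow Gaussian changes it pointwise by at most $\eta/4$, and bounds its third derivatives in terms of $r$ and $\eta$.

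Now replace $Y^l$ by $G^l$, one $l$ at a time. Work in the normalized variables of (4.1), whose third absolute moments are bounded in terms of $J$. The $i$-th polynomial has the form $A_i+a_iD_i$, where $a$ is the column being replaced and $A_i,D_i$ depend only on the other columns.

The Taylor terms of order at most two have the same expectation before and after the replacement. The remainder is at most $C'\sum_i\mathbb E|D_i|^3$, where $C'$ depends only on $r$ and $\eta$. By (H1), $\mathbb E|D_i|^3\le C(d,b)I_{il}^{3/2}$, where $I_{il}\le\tau$ is the influence of $l$ on $\varphi_{p_i}$. The total error is thus at most $C'C(d,b)\,rd\sqrt\tau$, which is below $\eta/4$ for small $\tau$. ∎

**LEMMA 5.3.** *For a fixed finite $\mathcal F$, the SDP has a polynomial-time rounding of loss $O(\sigma)$.*

*Proof.* Apply Lemma 5.2 with $\eta=2^{-J}\le1/4$, and run Algorithm 1 with a corresponding $2\sigma$-scheme. For a good demand $S$, let $Y$ be the smoothing of $\mu_S$ from Lemma 4.2. It satisfies $\mathbb Ef_S(Y)\ge1/2$, and it has the same mean and covariance as $(G^l_e)_{e\in S}$. Taking $\Psi=f_S\circ\mathrm{clip}$ shows that $S$ is covered with probability at least $3/4-\eta\ge1/2$.

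If $p_e\in P$, then taking $k=1$ and $\Psi=\mathrm{clip}$ gives $\Pr[e\in O]\le2\sigma p_e+\eta=O(\sigma)x_e$. Otherwise $\Pr[e\in O]=p_e\le32x_e$.

The scheme depends only on $\mathcal F$. By continuity it can be made finitely supported and rational, with an arbitrarily small change in its parameters, and then built into the algorithm. ∎

**5.3 Flattening a Scheme.** We first show that a quasirandom operation has a concentrated output when its input has small variance.

**LEMMA 5.4.** *For every finite $\mathcal F$ and integer $s\ge2$ there are $d,\tau$ such that the following holds for all $(d,\tau)$-quasirandom $\varphi$. Let $Y\in[0,1]$ have mean $p\in P$ and variance at most $\beta p(1-p)/4$, where $\beta\le1$. Put $a=\max(m_p(\varphi),p)$. Then*
$$\mathbb E\,\varphi[Y]^s\le2a^{s/(1+\beta(s-1))}.$$
*In particular, if $\beta s\log(1/p)\le1$, then $\mathbb E\,\varphi[Y]^s\le2(2a)^s$.*

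*Proof.* The bound increases with $\beta$, so assume the variance is exactly $\beta p(1-p)/4$. We use Lemma 5.2 with $\eta=2^{-Js}/(3s)$. For a standard Gaussian $\xi\in\mathbb R^R$, put
$$F(\xi)=Q_p\big(p\mathbf 1+\tfrac12\sqrt{p(1-p)}\,\xi\big),\qquad h=\mathrm{clip}(F).$$
Apply that lemma to the variable $(p+B(p))/2$, with $\Psi$ the distance to $[0,1]$. This gives $\|F-h\|_1\le\eta$, and so $\mathbb Eh\le a+\eta$.

Next apply it to $Y$, with $\Psi=\mathrm{clip}^s/s$. Here $Q[G]$ has the law of $F(\sqrt\beta\,\xi)$, which equals $\mathrm U_{\sqrt\beta}F(\xi)$ by multilinearity. The noise operator contracts $L^1$. Writing $s'=1+\beta(s-1)$, and using (H2) and $0\le h\le1$, we get
$$\mathbb E\,\varphi[Y]^s\le\mathbb E(\mathrm U_{\sqrt\beta}h)^s+2s\eta\le(\mathbb Eh)^{s/s'}+2s\eta\le a^{s/s'}+3s\eta\le2a^{s/s'}.$$
For the last claim, note that $a^{1/s'}\le a^{1-\beta s}\le a\,p^{-\beta s}\le2a$. ∎

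**THEOREM 5.1. (FLATTENING)** *For every finite $\mathcal F$, we have $\kappa(\mathcal F)=O(\sigma(\mathcal F)^2)$.*

*Proof.* Let $K=\max(2\sigma,K_0)$ for a large absolute constant $K_0$, and let $s=\lceil3\log K\rceil$. Take a $K$-scheme whose operations satisfy Lemma 5.4 for both exponents $2$ and $s$. Draw $\varphi$ and $\psi$ from it, and draw $g^*$ from a flat $2\kappa$-scheme, all independently.

*The new flat operation.* For $x\in P$, define
$$p=\mathrm{lev}(x),\qquad q=\mathrm{up}\big(\max(m_p(\varphi),p)\big),\qquad a=\max(m_q(\psi),q).$$
Then $\mathbb Eq=O(Kx)$. Since $\psi$ is independent of $q$, we also have $\mathbb Ea=O(K^2x)$. Put
$$b(x)=\begin{cases}1&\text{if }q>1/K,\\ \min(1,4a)&\text{otherwise,}\end{cases}\qquad\qquad\delta(x)=8a/K^3.$$
For $x\in\{0,1\}$, put $p=q=b(x)=x$ and $\delta(x)=0$. For $x\in P$ we have $b(x)\le Kq+4a$. Hence $\mathbb Eb(x)=O(K^2x)$ and $\mathbb E\delta(x)=O(x/K)$. With $x'=\min(1,5\delta(x))$, define
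$$g(x)=1-(1-b(x))\big(1-g^*(\mathrm{lev}(x'))\big).$$
This random flat operation does not depend on any test, and (5.1) gives
$$\mathbb Eg(x)=O(K^2+\kappa/K)\,x.\tag{5.2}$$
We show that its expected value on every test $(f,\mu)$ is at least $1/8$. Let $x_i$ be the marginals of $\mu$, and let $p_i,q_i,a_i$ be the associated numbers.

*First application.* Let $Y$ be the smoothing of $\mu$. No positive $x_i$ is below $2^{-J}$, so $\mathbb Ef(Y)\ge1/2$. Put $Z=\varphi[Y]$. By Observation 4.1, $\mathbb Ef(Z)\ge3/4$. Thus, with probability at least $1/2$ over $\varphi$,
$$\mathbb E[f(Z)\mid\varphi]\ge1/2.\tag{5.3}$$
For fixed $\varphi$, we raise $Z$ to a vector $Z'\ge Z$ with means $q_i$. If $q_i\in\{0,1\}$, put $Z'_i=q_i$. Otherwise put
$$Z_i'=1-(1-Z_i)\frac{1-q_i}{1-m_{p_i}(\varphi)}.$$
In the latter case, Lemma 5.4 with exponent 2 and $\beta=1/4$ gives
$$\operatorname{Var}Z'_i\le\mathbb EZ_i^2\le2q_i^{8/5}.\tag{5.4}$$

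*Second application.* Put $V=\psi[Z']$, where the copies of $Z'$ are independent given $\varphi$. Whenever (5.3) holds, $Z'$ defines a test. Averaging over $\varphi$ and $\psi$ therefore gives $\mathbb Ef(V)\ge3/8$.

Let $W_i=V_i\cdot\mathbf 1[V_i>b(x_i)]$. We claim that, for fixed $\varphi$ and $\psi$,
$$\mathbb EW_i\le\delta(x_i).\tag{5.5}$$
If $x_i=0$ or $b(x_i)=1$, then $W_i=0$. Otherwise $0<q_i\le1/K$ and $b(x_i)=4a_i$. By (5.4), Lemma 5.4 applies to $Z_i'$ with $\beta=16q_i^{3/5}$, since for large $K_0$,
$$\beta s\log(1/q_i)\le16K^{-3/5}\lceil3\log K\rceil\log K\le1.$$
Hence
$$\mathbb EW_i\le\frac{\mathbb EV_i^s}{(4a_i)^{s-1}}\le\frac{2(2a_i)^s}{(4a_i)^{s-1}}=8a_i2^{-s}\le\delta(x_i).$$

*Rounding the leftover.* Draw $A=B((b(x_i))_i)$ and $A'=B(W)$ with independent coins. Since $V_i\le\max(b(x_i),W_i)$, the set $A\cup A'$ satisfies $f$ with probability at least $3/8$. So, with probability at least $1/6$ over $(\varphi,\psi,A)$, it does so with conditional probability at least $1/4$. Fix such a triple.

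Given $\varphi$ and $\psi$, the sets $A$ and $A'$ are independent. The marginals of $A'$ are therefore still bounded by (5.5). The union of $A$ with five independent copies of $A'$ satisfies $f$ with probability at least $3/4$, and its marginals outside $A$ are at most $x_i'$. By (5.1), applied to $g^*$, the set
$$A\cup B\big((g^*(\mathrm{lev}(x'_i)))_i\big)$$
satisfies $f$ with probability at least $3/4$.

Now let the triple be random again. Given $\varphi,\psi,g^*$, the displayed set has independent coordinates with means $g(x_i)$. So $g$ has expected value at least $\frac16\cdot\frac34=\frac18$.

*Conclusion.* Combine eleven independent copies of $g$ into $1-\prod_j(1-g_j)$. Its expected value on every test is at least $1-(7/8)^{11}>3/4$. By (5.2), $\kappa\le c_1(K^2+\kappa/K)$ for an absolute constant $c_1$ that does not depend on $K_0$. Take $K_0\ge2c_1$. Since $\kappa$ is finite, $\kappa\le2c_1K^2$. ∎

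## 6 The Lower Bounds

Both lower bounds start from a certificate that no scheme exists. For a probability vector $\omega$ on $P$, let
$$\mathrm{cost}(\varphi)=\sum_{p\in P}\omega_p\,m_p(\varphi)/p.$$
For a distribution $\mathcal T$ on tests, let $\mathrm{val}(\varphi)$ be the average value of $\varphi$ under $\mathcal T$.

**LEMMA 6.1.** *Let $\Phi$ be a nonempty compact set of operations of a fixed arity that supports no $K$-scheme. Then there are a positive rational $\omega$, and a rational distribution $\mathcal T$ on finitely many rational tests, such that every $\varphi\in\Phi$ with $\mathrm{cost}(\varphi)\le K$ has $\mathrm{val}(\varphi)<3/4$.*

*Proof.* The conditions defining a scheme are closed conditions on the compact space of distributions on $\Phi$. So finitely many tests already make them infeasible.

Map each distribution to the vector listing $\mathbb Em_p/p-K$ for each $p\in P$, and $3/4$ minus the expected value for each of these tests. The image is compact and convex, and it misses the nonpositive orthant. Hence some nonnegative linear functional is positive on it. Normalizing its two groups of coefficients (arbitrarily, if a group vanishes) gives $\omega$ and $\mathcal T$ with
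$$\max\{\mathrm{cost}(\varphi)-K,\ 3/4-\mathrm{val}(\varphi)\}>0\quad\text{for all }\varphi\in\Phi.$$
By compactness, this survives small perturbations. The tests with a given requirement and given marginals form a rational polytope, so all the data can be made rational, with $\omega$ positive. ∎

**6.1 The Integrality Gap.**

**LEMMA 6.2.** *For every finite $\mathcal F$, we have $\gamma(\mathcal F)\ge\kappa(\mathcal F)/15$.*

*Proof.* We may assume $\kappa>1$. Let $1\le K<\kappa$, and apply Lemma 6.1 to the flat operations. Put $L=\lceil100rK\rceil$. The universe consists of disjoint *pools*, of sizes
$$|U_0|=LN,\qquad|U_1|=N,\qquad|U_p|=\omega_pN/p\quad(p\in P).\tag{6.1}$$
Here $N$ is chosen so that all sizes are integers and at least $100r^2$.

To generate a demand, draw $(f,\mu)$ from $\mathcal T$, and choose its $i$-th element independently and uniformly from $U_{p_i}$. The weight of a demand is its probability. We discard tuples with a repeated element, which have total probability at most $1/100$.

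Put $x_e=\min(1,2p)$ on $U_p$, for every level $p$. This vector has sum $3N$. Spread $x_e$ evenly over the first $3N$ slots, and $1-x_e$ over the others. Conditioning $\mu$ on $f=1$ at most doubles its marginals, so (3.1) allows $y_{St}=1$ for $t>3N$. Thus $\mathrm{LPOpt}\le3N$.

Now let $|O|\le KN$, and for $p\in P$ let $g(p)$ be the fraction of $U_p$ in $O$. Then $\mathrm{cost}(g)\le K$, and so $\mathrm{val}(g)<3/4$. A random tuple meets $O\cap U_0$ with probability at most $rK/L\le1/100$. Hence $O$ leaves weight at least $1/4-2/100>1/5$ uncovered, and $\mathrm{Opt}\ge KN/5$. ∎

**6.2 NP-Hardness.** A *2-to-1 game* is a bipartite multigraph in which each edge $(u,v)$ carries a 2-to-1 map $\pi:[2R]\to[R]$. A labeling $\ell$ satisfies the edge if $\pi(\ell(u))=\ell(v)$. The 2-to-1 Games Theorem [KMS17, DKKMS25, BKS19, KMS23] states that for every $\varepsilon>0$ there is an $R$ for which it is NP-hard to distinguish these two cases:

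- some labeling satisfies at least a $1-\varepsilon$ fraction of the edges;
- no labeling satisfies more than an $\varepsilon$ fraction.

We adapt the usual long code reduction in two ways. Monotonicity lets us pass through a 2-to-1 map by taking the OR of two bits. We also encode each label $M$ times, so that a good labeling gets $M$ independent attempts at a test.

**THEOREM 6.1.** *Let $\mathcal F$ be finite and let $1\le K<\sigma(\mathcal F)$ be rational. Given an instance of $\mathrm{MinSum}(\mathcal F)$ and a number $N$, it is NP-hard to distinguish $\mathrm{Opt}\le6N$ from $\mathrm{Opt}\ge KN/40$.*

*Proof.* There are $d,\tau$ for which no $K$-scheme, of any arity, consists of $(d,\tau)$-quasirandom operations. Let $L=\lceil100rK\rceil$. Choose an integer $M$ and $\varepsilon>0$ with
$$(r\varepsilon+2^{-M})(L+1+2^J)\le1,\qquad\varepsilon\le\tau^2/(16dJ).$$
Take $R$ from the 2-to-1 Games Theorem. Apply Lemma 6.1 to the $(d,\tau)$-quasirandom operations with coordinate set $[2R]\times[M]$.

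For $z\in\{0,1\}^{[2R]\times[M]}$, define $\pi(z)\in\{0,1\}^{[R]\times[M]}$ by letting its entry $(l,j)$ be the OR of the two entries $(l',j)$ with $\pi(l')=l$. If the bits of $z$ are independent with mean $p$, then those of $\pi(z)$ are independent with mean $\bar p=2p-p^2$.

*The instance.* Use the universe (6.1). For $p\in P$, split $U_p$ into pools $U_{p,v,z}$, indexed by right vertices $v$ and strings $z\in\{0,1\}^{[R]\times[M]}$. The share of $U_{p,v,z}$ in $U_p$ is the fraction of edges at $v$ times the $\bar p$-biased probability of $z$. Choose $N$, linear in the number of edges, so that all pool sizes are integers and at least $100r^2$.

A demand is generated as follows.

1. Let $u$ be the left end of a random edge, and draw $(f,\mu)$ from $\mathcal T$.
2. Draw a matrix with rows $X_i$, whose columns are indexed by $[2R]\times[M]$ and are independent samples from $\mu$.
3. Independently for each $i$, draw an edge $(u,v_i)$ at $u$, with map $\pi_i$. Choose the $i$-th element uniformly from $U_{p_i,v_i,\pi_i(X_i)}$, or from $U_{p_i}$ if $p_i\in\{0,1\}$.

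Weights and repeated elements are treated as before. The instance has polynomial size, and $n\le(L+1+2^J)N$.

*Completeness.* Let $\ell$ satisfy a $1-\varepsilon$ fraction of the edges. For $j\in[M]$, let $D_j$ be the union of the pools $U_{p,v,z}$ with $z_{(\ell(v),j)}=1$. Then $|D_j|\le2N$. Order $U_1$ first, then $D_1,\dots,D_M$, and then the rest.

Except with probability $r\varepsilon$, all the edges in step 3 are satisfied. In that case, $U_1\cup D_j$ covers the demand whenever column $(\ell(u),j)$ satisfies $f$. These $M$ events are independent given $u$ and the test, and each has probability at least $1/2$. Hence
$$\mathrm{Opt}\le N+2\cdot2N+(r\varepsilon+2^{-M})n\le6N.$$

*Soundness.* Suppose no labeling satisfies more than an $\varepsilon$ fraction, and let $|O|\le KN/4$. Let $\chi_{p,v}(z)$ be the fraction of $U_{p,v,z}$ in $O$. Define an operation $\varphi^u$ by
$$\varphi^u_p(z)=\mathbb E\,\chi_{p,v}(\pi(z))\qquad(p\in P),$$
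averaging over the edges at $u$. Then $\mathbb E_u\mathrm{cost}(\varphi^u)\le|O|/N\le K/4$. So $\mathrm{cost}(\varphi^u)>K$ with probability at most $1/4$.

We claim that $\varphi^u$ fails to be $(d,\tau)$-quasirandom with probability at most $1/4$. Compose the $\bar p$-biased basis function of a set $T$ with $\pi$. The result is a unit-norm combination of $p$-biased basis functions of sets $T'$ that project onto $T$, and these sets have $|T'|\ge|T|$. So the degree-$d$ influence of $(l,j)$ on $\chi_{p,v}\circ\pi$ is at most that of $(\pi(l),j)$ on $\chi_{p,v}$, measured with bias $\bar p$.

If some $(l,j)$ has influence above $\tau$ on some $\varphi^u_p$, label $u$ with $l$. Influences are convex and at most 1. So for at least a $\tau/2$ fraction of the edges at $u$, the coordinate $(\pi(l),j)$ has influence at least $\tau/2$ on $\chi_{p,v}$. Each $v$ has at most $2dJ/\tau$ such coordinates over all $p$. Label $v$ with the first component of a random one. The expected fraction of satisfied edges is at least $\tau^2/(4dJ)$ times the probability that $\varphi^u$ is not quasirandom. The claim follows from the choice of $\varepsilon$.

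By Lemma 6.1, $\mathrm{val}(\varphi^u)<3/4$ with probability at least $1/2$. Given $u$, the test and the matrix, the elements of the demand lie in $O$ independently. For $p_i\in P$, the probability is $\varphi^u_{p_i}(X_i)$. Allowing for $U_0$ and the discarded tuples, $O$ leaves weight at least $1/8-2/100>1/10$ uncovered. Hence $\mathrm{Opt}\ge KN/40$. ∎

**6.3 Proofs of Theorems 1.1 and 1.2.** For finite $\mathcal F$, Lemmas 5.1 and 6.2 give $\gamma=\Theta(\kappa)$, and Theorem 5.1 gives $\sigma\le\kappa\le O(\sigma^2)$. Together with Fact 3.1, Lemmas 4.1 and 5.3, and Theorem 6.1, this proves Theorem 1.2.

For arbitrary $\mathcal F$, the gap $\gamma(\mathcal F)$ is the supremum of $\gamma(\mathcal F')$ over its finite subfamilies. So the first part of Theorem 1.1 follows from Theorem 1.2, and the second from Lemmas 5.1 and 6.2. ∎

A large gap is often easy to certify.

**LEMMA 6.3.** *Suppose that some distribution on the satisfying inputs of $f$ has all marginals at most $p\le1$, and that $f(y,\dots,y)\le1/2$. Then $\gamma(\{f\})\ge y/(60p)$.*

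*Proof.* Since $p\ge1/r$, we have $p'=\mathrm{up}(p)\le2p$. Raising all marginals to $p'$ gives a test. On this test, a flat $K$-scheme needs $g(p')>y$ with probability at least $1/2$. So $Kp'\ge y/2$ and $\kappa\ge y/(4p)$. Now apply Lemma 6.2. ∎

For example, let $f$ ask for a triangle among the edges of a complete graph on $m$ vertices. We can take $p=3/\binom m2$ and $y=1/m$. So $\mathrm{MinSum}(\{f\})$ is NP-hard to approximate within $\Omega(\sqrt m)$.

## 7 Two Examples

These examples prove Theorem 1.3.

**7.1 A Requirement for Which the LP Is Optimal.** Let $k\ge2$ be a power of two, let $s=\log k+3$, and let $N=s2^\ell$ with $\ell$ large. The variables form $k$ disjoint blocks of size $N$, and $f$ asks that some block contain at least $s$ ones. We show that $\gamma=O(k)$ and $\sigma=\Omega(k)$.

In a good demand, some block meets its threshold with probability at least $3/(4k)$. On this block, $kx$ satisfies the knapsack cover inequalities with $y=3/4$. The proof of [BGK10, Lemma 5.1] then shows that picking elements independently with probabilities $\min(1,8kx_e)$ meets the threshold with probability at least $1-e^{-9/8}$. So $\gamma=O(k)$ by Lemma 4.1.

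For the lower bound, let $p=2s/(kN)\in P$. Let $Y$ equal $kp$ on a uniformly random block, and 0 elsewhere. Chebyshev's inequality gives $\mathbb Ef(Y)\ge1-2/s\ge1/2$. Also $\operatorname{Var}Y_i\le kp^2$, so Lemma 5.4 applies with $\beta=8kp=2^{4-\ell}$. For large $\ell$ we have $\beta s\log(1/p)\le1$.

Suppose there is a sufficiently quasirandom $K$-scheme with $1\le K\le k/(16e)$. With probability at least $1/2$ we have $m_p(\varphi)\le2Kp$. For such $\varphi$, a union bound gives
$$\mathbb Ef(\varphi[Y])\le k\binom Ns\cdot2(4Kp)^s\le2k(8eK/k)^s\le\tfrac14.$$
The expected value is then at most $5/8$, a contradiction. So $\sigma\ge k/(16e)$, and Theorem 1.2 gives hardness $\Omega(\gamma)$ with $\gamma=\Theta(k)$.

**7.2 A Requirement for Which the SDP Is Quadratically Better.** Fix an integer $K\ge2$, and let the integer $h$ be large in terms of $K$. The variables form $M=2^{3h}$ blocks of size $N=3M^3$. Let $d_j(O)$ be the fraction of block $j$ that lies in $O$, which we call its density. Put $\theta=K^2/M$ and
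$$v(O)=\sum_j\big(d_j(O)+K\,(d_j(O)-\theta)_+\big).$$
The requirement $f$ asks that $O$ contain a whole block or that $v(O)\ge K^2$.

Adding one element raises $v$ by between $1/N$ and $2K/N$. Chebyshev's inequality gives the following.

$(*)$ If elements are picked independently, then with probability at least $0.9$ all the densities are within $1/M$ of their means.

A random block has marginals $1/M$, and $(*)$ gives $f(\theta/2,\dots,\theta/2)\le0.1$. Thus $\gamma\ge K^2/120$ by Lemma 6.3. It remains to round the SDP with loss $O(K)$.

**The rounding.** We output $O_1\cup O_2$. The set $O_1$ contains each $e$ independently with probability $\min(1,64Kx_e)$. To form $O_2$, we run $48000K$ independent rounds of the following procedure on the elements with $x_e>0$. It uses random hyperplane hashing [Cha02].

1. Draw independent centered Gaussian vectors $\xi^1,\dots,\xi^h$ with covariance $C$. Group the elements into *cells* according to $\lfloor\log x_e\rfloor$ and the signs of $\xi_e^1,\dots,\xi_e^h$.
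2. Independently for each cell $c$, choose $\rho_c$ uniformly from $\{1,2^{-1},\dots,2^{-2h}\}$, and *activate* $c$ with probability $\rho_c$.
3. Give each element $e$ of an active cell $c$ a credit of $x_e/\rho_c$.

Each element then joins $O_2$ independently, with probability equal to its total credit, truncated at 1. Its expected credit per round is $x_e$, so $\Pr[e\in O_1\cup O_2]=O(K)x_e$.

Fix a good demand, with distribution $\mu$, and consider only its elements. Let
$$H=\{e:x_e\ge1/(64K)\}\subseteq O_1,\qquad D=\sum_{e\notin H}x_e/N.$$
We may assume $f(H)=0$.

**Cases handled by $O_1$.** If $DN\ge1/3$, Chebyshev's inequality gives $|O_1\setminus H|\ge32KDN$ with probability at least $3/4$. This covers the demand if $D\ge K$.

It also covers the demand if $\Pr_\mu[v\ge K^2]\ge3/8$. In that case, Markov's inequality gives a set $T$ with $v(T)\ge K^2$ and $|T\setminus H|\le3DN$. As $T\not\subseteq H$, we have $DN\ge1/3$. Moreover $v(H)\ge K^2-6KD$, and the elements of $O_1\setminus H$ add at least $32KD$.

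So assume that $D<K$ and that, under $\mu$, some block is full with probability at least $3/8$. Let $\mathcal E_j$ be the event that $j$ is the first full block, and let $\alpha_j$ be its probability. Every $e$ in block $j$ has $x_e\ge\alpha_j$. No block lies inside $H$, so $\alpha_j<1/(64K)$.

By $(*)$, with probability at least $0.9$, every block with $\alpha_j\ge\theta$ has $d_j(O_1)-\theta\ge62K\alpha_j$. This covers the demand if these $\alpha_j$ sum to at least $1/16$. So assume they do not.

**The remaining case.** Give each element of block $j$ the mass $\alpha_j/N$. The total mass is at least $3/8$. Discard the following elements.

- Those in $H$. As $v(H)<K^2$, their mass is $\sum_j\alpha_jd_j(H)\le\theta+1/64\le1/8$.
- Those with $\alpha_j\ge\theta$ or $\alpha_j<1/(32M)$. Their mass is at most $1/16+1/32$.
- Those outside $H$ with $x_e>32K\alpha_j$. Their mass is at most $D/(32K)\le1/32$.

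The set $E$ of remaining elements has mass at least $1/8$. On $E$ we have $1/(32M)\le x_e\le32K\theta$, so $E$ meets only $O(2^h\log K)$ cells.

Let $\Delta=\sum_{e\in E}x_e/N\in[1/8,K]$, and let $\nu$ be the distribution on $E$ with $\nu(e)=x_e/(N\Delta)$. Write $j$ and $c$ for the block and the cell of an element drawn from $\nu$. Every block has $\nu(j)\le256K\theta$.

**LEMMA 7.1.** *In expectation over $\xi^1,\dots,\xi^h$, the mutual information $I(j;c)$ is at least $h/(500\Delta)$.*

*Proof.* In $L^2(\mu)$, consider the unit vectors
$$u_e=\frac{X_e-x_e}{\sqrt{x_e(1-x_e)}},\qquad z_j=\frac{\mathbf 1_{\mathcal E_j}}{\sqrt{\alpha_j}},$$
for $e\in E$ and for blocks $j$ that meet $E$. The $z_j$ are orthonormal. For $e$ in block $j$,
$$\langle u_e,z_j\rangle=\sqrt{\alpha_j(1-x_e)/x_e}\ge\sqrt{\alpha_j/(2x_e)}.$$

Fix the first $l-1$ Gaussian vectors. Let $c'$ record $\lfloor\log x_e\rfloor$ and the first $l-1$ signs. The next signs are distributed as $t_e=\operatorname{sign}\langle\zeta,u_e\rangle$, where $\zeta$ is a fresh standard Gaussian in $L^2(\mu)$. We use bars for conditional means under $\nu$.

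Pinsker's inequality gives $I(j;t\mid c')\ge\frac12\mathbb E_\nu(\bar t_{c',j}-\bar t_{c'})^2$. Also $\mathbb E_\zeta[t_e\langle\zeta,z_j\rangle]=\sqrt{2/\pi}\,\langle u_e,z_j\rangle$ for all $e$ and $j$. By Cauchy–Schwarz,
$$\mathbb E_\zeta I(j;t\mid c')\ge\frac1\pi\,\mathbb E_\nu\langle\bar u_{c',j}-\bar u_{c'},z_j\rangle^2\ge\frac1\pi\Big(\tfrac12\mathbb E_\nu\langle\bar u_{c',j},z_j\rangle^2-\mathbb E_\nu\langle\bar u_{c'},z_j\rangle^2\Big).$$
Given $c'$, the values $x_e$ agree within a factor of two. Hence
$$\mathbb E_\nu\langle\bar u_{c',j},z_j\rangle^2\ge\mathbb E_\nu\frac{\alpha_j}{4x_e}\ge\frac1{32\Delta}.$$
By Bessel's inequality, $\mathbb E_\nu\langle\bar u_{c'},z_j\rangle^2$ is at most $\max_j\nu(j)$ times the number of values of $c'$. This is $O(K\theta\,2^h\log K)$, which tends to 0 as $h$ grows. So each sign contributes at least $1/(500\Delta)$, and the chain rule completes the proof. ∎

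Say that $\rho$ *suits* a pair $(c,j)$ with $\nu(c,j)>0$ if
$$\nu(c)\le\rho\le\nu(c,j)/(16\theta).$$
The upper end is at most $16K$. So the number of suitable values in $\{1,2^{-1},\dots,2^{-2h}\}$ is at least
$$\log\frac{\nu(j\mid c)}{16\theta}-\log(16K)-\frac{2^{-2h}}{\nu(c)}-1.$$
The two middle terms account for truncating the interval at $1$ and at $2^{-2h}$.

The entropy of $j$ is at most $\log M$, so the first term has $\nu$-mean at least $I(j;c)-\log(16K^2)$. The third term has $\nu$-mean $O(2^{-h}\log K)$. By Lemma 7.1, for large $h$ the expected number of suitable values is at least $h/(1000\Delta)$.

Define the *gain* of a round as the sum of $\Delta\nu(c,j)/\rho_c$ over the pairs for which $c$ is active and $\rho_c$ suits $(c,j)$. Each term is $1/N$ times the credit given to the elements of $E$ in cell $c$ and block $j$. Each term is at least $16\Delta\theta\ge2\theta$, and each cell contributes at most $\Delta\le K$ in all. The expected gain is at least
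$$\frac{\Delta}{2h+1}\cdot\frac{h}{1000\Delta}\ge\frac1{3000}.$$
Given the Gaussians, the cells contribute independently, and the mean gain is at most $\Delta\le K$. Hence $\mathbb E[\text{gain}^2]\le2K\,\mathbb E[\text{gain}]$.

The total gain of all rounds thus has mean at least $16K$, and variance at most $2K$ times its mean. By Chebyshev's inequality, it is at least $8K$ with probability at least $1/2$.

No credit in $E$ is truncated, since the total credit of such an element is $O(K^2\theta\,2^{2h})<1$. Given the credits, the expected density $\delta_j$ of block $j$ in $O_2$ is therefore at least the gain of that block, which is either 0 or at least $2\theta$. So a total gain of $8K$ implies $\sum_j(\delta_j-\theta)_+\ge4K$. By $(*)$, we then have $v(O_2)\ge K(4K-1)\ge K^2$ with probability at least $0.9$.

The demand is thus covered with probability at least $0.45$. By Lemma 4.1, the approximation ratio is $O(K)=O(\sqrt\gamma)$. This completes the proof of Theorem 1.3. ∎

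## 8 Closing Remarks

Our absolute constants are large, so the theorems do not recover sharp ratios such as 4 for GenMSSC. The SDP algorithm is polynomial for each fixed finite family. It would be interesting to reach the optimal ratio, up to a constant, for tractable families of unbounded arity as well.

A flat scheme chooses one random map $g$ and then picks elements independently. The rounding of [BGK10] uses the fixed map $x\mapsto\min(1,8x)$. We do not know whether a map $x\mapsto\min(1,Kx)$ suffices for every family with bounded $\gamma$. If it does, constant factor approximability could be checked one requirement at a time.
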